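# EDGE RECOVERY BY VARIABLE-RATE SAMPLING IN A SINGLE PASS

Claude

*Autonomous unpublished manuscript*

Hall and Penev (2004) proposed varying the sampling rate online, under a fixed budget and without returning to earlier times. We determine, up to logarithmic factors, how much any such rule can gain when the signal jumps across the graph of a $\gamma$-Hölder function of $d$ space variables. The smoothness is known and the noise is Gaussian. With $\nu$ observations and immediate response, the minimax $L_q$ error for the edge, $1\le q<\infty$, has exponent $\min\{\gamma/d,(\gamma+d/q)/(\gamma+d)\}$. Thus one pass matches unrestricted sequential design exactly when $q\le(d/\gamma)^2$. A response delay as long as the fixed-design error removes the gain. Without delay, we also find the exponents for uniformly convex edges with $\gamma>2$, and for scans given a bounded random tilt. Tilting improves the exponent if and only if $\gamma>2$ and $q>(d/\gamma)^2$.

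**1. Introduction.** A recorder that can afford only $\nu$ observations may spend them unevenly, sampling slowly while nothing happens and quickly when something does. Hall and Penev (2004) studied this idea under the constraint that a moment, once past, cannot be sampled again. They showed that their rule switches at the right times. They also remarked, in their Section 3.2, that a switch triggered by a jump yields additional information about its position. They did not give bounds on what other rules could achieve.

How much information about a jump can rate switching provide? And how much is lost by being unable to go back? For a scalar signal the answers are discouraging. A jump can only be noticed after it has passed, and no rule locates it with error of smaller order than $\nu^{-1}$, which a constant rate already achieves.

Matters are different if the signal has many channels, or is an image scanned line by line. The jump then reaches different places at different times, and its arrival at one place gives warning to others. We determine the best rates of convergence in this setting, up to logarithmic factors, for the standard class of edges that are graphs of Hölder functions.

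The obstacle is first contact. A small cap of the edge passes before any rule can know that the edge has arrived, and its shape must be inferred afterwards from its surroundings. Our lower bounds measure this loss. An edge may have very many local minima, at all scales, each producing a new first contact, so one might expect much larger losses. Our upper bounds show that these do not occur: first contacts can all be handled for the price of the worst single one, added to the error of unrestricted design.

The cap is widest when the edge is nearly parallel to the scan. This suggests choosing the scanning direction at random, which for smooth edges can improve the rate by a power of $\nu$. For a planar image, with $\gamma>2$ and error measured by area, there are five different exponents:

$$
\frac{\gamma}{\gamma+1}<1<\frac{2\gamma-1}{\gamma+1}<\frac{\gamma+1}{3}<\gamma .
$$

They correspond, in order, to fixed design, one pass in a given direction, one pass with a bounded random tilt, one pass over a uniformly convex edge, and unrestricted sequential design.

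The two extremes are known. Fixed design is treated by Korostelev and Tsybakov (1993). Sequential estimation of edges was studied by Korostelev (1999), Hall and Molchanov (2003), Castro, Willett and Nowak (2005) and Castro and Nowak (2008), and Bull (2013) developed a sequential wavelet method. None of these authors imposes a scanning order. Variable-rate sampling in time order was used by Assaf (1988), Assaf and Ritov (1989) and Yakir (1996) to detect a change in a scalar process. To our knowledge, the three intermediate exponents and their extensions to general $d$ and $q$ are new. The sources of the devices in our rules are noted in Section 2.

## 2. Methodology.

2.1. *Model for data generation.* Let $d\ge1$. We observe at most $\nu$ responses

$$
Y_i=g(X_i,T_i)+\varepsilon_i,\qquad g(x,t)=I\{t\ge f(x)\},\tag{2.1}
$$

where $X_i\in[0,1]^d$ is a position, $T_i$ is a time, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The edge $f$ is to be estimated in $L_q[0,1]^d$, where $1\le q<\infty$. For $q=1$ the loss equals the integrated squared error of the corresponding estimator of $g$.

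Let $k_0$ be the largest integer strictly less than $\gamma>0$. The class $\Sigma=\Sigma(\gamma,L)$ consists of functions whose partial derivatives of orders $0,\ldots,k_0$ are bounded by $L$, those of order $k_0$ being Hölder with exponent $\gamma-k_0$ and constant $L$. We write $\Sigma_+$ for the set of $f\in\Sigma$ such that $f(x)-|x|^2/2$ is convex. Constants $c,C>0$ may depend on $\gamma,d,q,L$ and $\sigma$, all of which are known.

2.2. *Sampling rules, delays and tilts.* A *sequential* rule chooses $(X_i,T_i)$ from the earlier data and an independent source of randomness. It is a *one-pass* rule if $T_1\le T_2\le\cdots$. Ties represent sampling at a very high rate, and are removed in Section 2.6.

A one-pass rule has *delay* $\tau>0$ if, for each $t$, its design points with times at most $t$ are determined by the randomness and the responses at times at most $t-\tau$. Delay zero imposes no further restriction.

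A *tilted* rule first draws $\theta$ from a distribution of its choice on $[-1,1]^d$, and then keeps $T_i-\theta\cdot X_i$ nondecreasing. After a change of time variable, it is a one-pass rule for the edge

$$
f_\theta(x)=f(x)-\theta\cdot x .
$$

We assume throughout that $L$ exceeds a sufficiently large constant $L_0(\gamma,d)$. In particular, the edge can be tangent to any permitted scan, as the boundary of a smooth closed object always is.

2.3. *Readings.* To *read* a point is to observe it $\lceil C\log\nu\rceil$ times, and to report 1 or 0 according as the mean response does or does not exceed $1/2$. For any prescribed $B$, a suitable $C$ makes all readings correct with probability $1-O(\nu^{-B})$. We therefore describe and analyze the rules as though readings were exact. If the budget runs out, or a step cannot be carried out, the estimator is set to zero. Our estimators are bounded, so events of probability $O(\nu^{-B})$ are harmless for large $B$.

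Let $n=2^{Jd}$, where $J$ is the largest integer for which $n\le\nu/(\log\nu)^4$, and put $\ell=\log n$. Each rule will use $O(n\ell^2)$ readings with high probability, which is within the budget.

2.4. *A voting rule.* For $0\le j\le J$, partition $[0,1)^d$ into dyadic cubes of side $r_j=2^{-j}$, called cubes of level $j$. Give each such cube $Q$ a list of at most $n^C$ polynomials, such that every $f\in\Sigma$ is within $A_0r_j^\gamma$ of one of them on $Q$. Taylor polynomials with coefficients rounded to multiples of $r_j^\gamma$ will do, for a suitable constant $A_0$.

At $(x,t)$, with $x\in Q$, a listed polynomial $P$ votes 1 if $t>P(x)+A_0r_j^\gamma$, votes 0 if $t<P(x)-A_0r_j^\gamma$, and otherwise abstains. The *verdict* of $Q$ is a value receiving the votes of at least one third of its current list, with 0 preferred if both values do. If neither does, $Q$ abstains.

Let $\xi=n^{-m_0}$ for a sufficiently large fixed integer $m_0$. Visit the lattice points $x\in\xi\mathbb Z^d\cap[0,1)^d$, $t\in(-L+\xi\mathbb Z)\cap[-L,L]$, in order of time, and proceed as follows.

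(V.1) Find the largest cube $Q\ni x$ that does not abstain, and record its verdict as the prediction of $g(x,t)$. If $Q$ has level $j$, read the point with probability $p_j=\xi^{d+1}nr_j^{-\gamma}$. If every cube abstains, predict 0 and take no reading.

(V.2) If the reading contradicts the verdict, and no update of $Q$ is pending, schedule an update to take effect after time $\tau$. The update deletes from the list of $Q$ the polynomials that voted wrongly at this point.

Thus there are $J+1$ sampling rates, and the rate rises wherever the coarser descriptions of the edge are undecided.

Let $\tilde f(x)$ be $-L$ plus $\xi$ times the number of zero predictions in the column above $x$, extended as a constant to $x+[0,\xi)^d$. Take $\hat f$ to be any member $h$ of $\Sigma$ for which there exist functions $e_j\ge0$ satisfying

$$
|\tilde f-h|\le C_1\ell^2(\tau+n^{-\gamma/d})+\sum_{j=0}^Je_j,
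\qquad
\int_Qe_j\le \frac{C_1\ell\, r_j^\gamma}{n}\tag{2.2}
$$

for all $j$ and all cubes $Q$ of level $j$. Here $C_1$ is a sufficiently large constant.

Deleting wrong voters is the halving method; see Littlestone (1988). Random checking of its predictions appears in Helmbold and Panizza (1997), and abstention in Sayedi, Zadimoghaddam and Blum (2010). The lists are essentially the surflet dictionaries of Chandrasekaran, Wakin, Baron and Baraniuk (2009).

2.5. *A tracking rule.* This rule is for $\gamma>2$ and $\tau=0$. To accommodate tilts, we define it for edges in $\Sigma(\gamma,L')$, where $L'=L+d$. Put $r=n^{-1/d}$, and let $\eta$ be the power of 2 in $(r^\gamma/2,r^\gamma]$. The *nodes* are the points of $r\mathbb Z^d\cap[0,1]^d$, and nodes at distance $r$ are *neighbors*. A node $v$ is *found* at the first time, $D(v)$, at which a reading there equals 1.

(T.1) For each dyadic $w\in[r,1]$, read the nodes in $w\mathbb Z^d$ at all multiples of $(nw^d)^{-1}$ in $[-L'-1,L'+1]$.

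(T.2) Whenever a node $v$ is found, immediately read each neighbor $v'$ not yet found. If the reading is 0, bisect the segment from $v$ to $v'$, at the same time, until two points at distance at most $\eta$ have different readings. Call either point a *fix*. Then read $v'$ at times $D(v)+2^i\eta$, $i=0,1,\ldots$, until it is found.

Take $\hat f$ to be any member of $\Sigma(\gamma,L')$ that agrees with all the readings. Step (T.1) uses $O(n)$ readings for each $w$, and (T.2) uses $O(\ell)$ for each pair of neighbors. The total is $O(n\ell)$.

The design in (T.1) is a sparse grid; see Krieg (2018) for the ability of such grids to meet all boxes of a given volume. Following an edge once it has been met is also the strategy of Hall and Molchanov (2003).

2.6. *Distinct sampling times.* Both rules take their readings from a set of $\nu^{O(1)}$ points fixed in advance. Shift the clock by a uniform random amount in $[0,1]$, and increase $L$ by 1 in the rule. Given $B$, there is a $B'$ such that, with probability $1-O(\nu^{-B})$, none of these points lies within time $\nu^{-B'}$ of the edge.

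Each observation can then be postponed to the next unused multiple of $\nu^{-B'-2}$ without changing its distribution. A positive delay is lengthened by $\nu^{-B'}$ to compensate. Hence our results also hold with distinct times on a polynomially fine grid, the sampling format used by Hall and Penev.

## 3. Numerical values of the exponents.

Define $\beta_{\rm fix}=\gamma/(\gamma+d)$ and $\beta_{\rm seq}=\gamma/d$, the exponents for fixed and unrestricted sequential design, and put

$$
\beta_1=\frac{\gamma+d/q}{\gamma+d},\qquad
\beta_2=\frac{\gamma+d/q}{d+2},\qquad
\beta_3=\frac{\gamma+d(\gamma-1)/q}{\gamma+d}.
$$

The table evaluates the results of Section 4. An entry $\beta$ means error $\nu^{-\beta}$, up to logarithmic factors.

| $(d,\gamma,q)$ | Fixed design | One pass | Random tilt | Uniformly convex | Unrestricted |
|---|---|---|---|---|---|
| (1, 1, 1) | 1/2 | 1 | 1 | – | 1 |
| (1, 2, 1) | 2/3 | 1 | 1 | – | 2 |
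| (1, 5, 1) | 5/6 | 1 | 3/2 | 2 | 5 |
| (1, 5, 2) | 5/6 | 11/12 | 7/6 | 11/6 | 5 |
| (2, 2, 1) | 1/2 | 1 | 1 | – | 1 |
| (2, 4, 1) | 2/3 | 1 | 3/2 | 3/2 | 2 |
| (3, 4, 1) | 4/7 | 1 | 4/3 | 4/3 | 4/3 |

**4. Theoretical properties.** The results can be summarized in three properties.

PROPERTY I (One pass gains a power of $\nu$, provided the response is fast enough). See Theorem 4.1, which also identifies when going back improves the exponent.

PROPERTY II (Curvature reduces the cost of first contact). See Theorem 4.2.

PROPERTY III (A random tilt recovers some or all of the benefit of curvature). See Theorem 4.3.

The risk of an estimator over a class is the supremum of $(E\|\hat f-f\|_q^q)^{1/q}$. Let $R(\nu,\tau)$ be the minimax risk over $\Sigma$ for one-pass rules with delay $\tau$. With zero delay, let $R_+(\nu)$ be the minimax risk over $\Sigma_+$ for one-pass rules, and $R_{\rm tilt}(\nu)$ that over $\Sigma$ for tilted rules.

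Write $a\approx b$ if $cb\le a\le Cb(\log\nu)^C$ for all large $\nu$. The assumptions of Sections 2.1 and 2.2 are in force.

THEOREM 4.1. *For each $\gamma>0$, and uniformly in $\tau\ge0$,*

$$
R(\nu,\tau)\approx\nu^{-\min(\beta_{\rm seq},\,\beta_1)}+\min(\tau,\nu^{-\beta_{\rm fix}}).
$$

Both $\beta_{\rm seq}$ and $\beta_1$ exceed $\beta_{\rm fix}$, and $\beta_{\rm seq}\le\beta_1$ exactly when $q\le(d/\gamma)^2$. For $q=1$ and $\tau=0$ the rate is $\nu^{-\gamma/d}+\nu^{-1}$. In that case the whole price of not going back is the error made in locating one scalar jump.

A delay of order $\nu^{-1/(2k+1)}$, which Hall and Penev use with wavelets of order $k$, would leave no polynomial gain in our model when $d\le2k\gamma$.

THEOREM 4.2. *If $\gamma>2$, then $R_+(\nu)\approx\nu^{-\min(\beta_{\rm seq},\,\beta_2)}$.*

THEOREM 4.3. *If $\gamma\le2$, then $R_{\rm tilt}(\nu)\approx\nu^{-\min(\beta_{\rm seq},\,\beta_1)}$. If $\gamma>2$, then $R_{\rm tilt}(\nu)\approx\nu^{-\beta}$, where*

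$$
\beta=\min(\beta_{\rm seq},\beta_2,\beta_3)=
\begin{cases}
\beta_{\rm seq},&\gamma q\le d^2/2,\\
\beta_2,&d^2/2\le\gamma q\le d(d+1),\\
\beta_3,&\gamma q\ge d(d+1).
\end{cases}
$$

*For $\gamma>2$ the rate is attained by the tracking rule with $\theta$ uniform on $[-1,1]^d$.*

In the first regime the error is spread along the edge. In the second it comes from a curved first contact. In the third it comes from the rare tilts that make a nearly flat edge parallel to the scan.

## 5. Proofs.

5.1. *Lower bounds.* Fix a nonzero smooth function $\psi$, supported in $(-1/2,1/2)^d$, with $0\le\psi\le1$. Given $w$ and centers $x_k$, put $\psi_k(x)=\psi\{(x-x_k)/w\}$. Unless stated otherwise, $1/w$ is an integer and the $x_k$ are the centers of the $w^{-d}$ cells of side $w$ in $[0,1]^d$. The $\omega_k$ are independent fair bits. The edges constructed below are quadratics with bounded coefficients, plus disjointly supported bumps of width $O(w)$ and height $O(w^\gamma)$. They belong to $\Sigma$ once $L\ge L_0$.

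*Step 1: all sequential rules.* By the Varshamov–Gilbert lemma, there are at least $\exp(cw^{-d})$ functions of the form $w^\gamma\sum_k\omega_k\psi_k$ with mutual $L_1$ distances at least $cw^\gamma$. For any sequential rule, the Kullback–Leibler divergence between any two laws of the data is at most $\nu/(2\sigma^2)$. Take $w^{-d}$ to be a sufficiently large multiple of $\nu$. Fano's inequality [Tsybakov (2009), Chapter 2] shows that the risk is at least $c\nu^{-\beta_{\rm seq}}$. When $\gamma>2$, adding $|x|^2$ to each function gives the same bound over $\Sigma_+$. This step is standard.

*Step 2: delay.* Let $\tau>0$, and take $f=z+w^\gamma\sum_k\omega_k\psi_k$, with $z$ uniform on $[0,1]$. Choose $w^\gamma\asymp\min(\tau,\nu^{-\beta_{\rm fix}})$ so that $w^\gamma<\tau$ and $\nu w^{\gamma+d}\le1/2$.

Condition on the rule's randomness and the errors $\varepsilon_i$. By the *null run* we mean the run of the rule on the signal $g\equiv0$, with the same randomness and errors. Responses before time $z$ agree with those of the null run. Because of the delay, so do all design points up to time $z+w^\gamma$.

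Averaged over $z$, at most $\nu w^\gamma\le w^{-d}/2$ of these points have times in $[z,z+w^\gamma]$. Hence, on average, at least half the cells receive no observation in that interval. For such a cell, changing $\omega_k$ leaves all the data unchanged, and the cell contributes at least $cw^{\gamma q+d}$ to $E\|\hat f-f\|_q^q$. Therefore

$$
R(\nu,\tau)\ge c\min(\tau,\nu^{-\beta_{\rm fix}}).
$$

*Step 3: first contact.* Write $g_\theta(x,t)=I\{t\ge f_\theta(x)\}$. An untilted rule has $\theta=0$.

LEMMA 5.1. *Let $f$ be determined by the bits $\omega$ and an independent random element $\zeta$. Suppose that, for each tilt $\theta$ the rule may use, there is an event $E_\theta$, determined by $\zeta$ and of probability at least $\pi$. On this event, suppose there are an index $k$, a time $t^*$ and a set $\mathcal B$, depending only on $(\zeta,\theta)$, such that:*

(a) *for every $\omega$, $g_\theta(x,t)=0$ whenever $t\le t^*$ and $(x,t)\notin\mathcal B$;*

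(b) *changing $\omega_k$ moves $f$ by $\Delta$ in $L_q$, and does not change $g_\theta$ at times after $t^*$;*

(c) *$P\{(x,t)\in\mathcal B\mid E_\theta\}\le1/(2\nu)$ for every $(x,t)$.*

*Then $E\|\hat f-f\|_q^q\ge\frac12\pi(\Delta/2)^q$.*

PROOF. Condition on $\theta$, the rule's other randomness and the errors. The null run has at most $\nu$ design points, none depending on $\zeta$. By (c), with probability at least $\pi/2$, the event $E_\theta$ occurs and all these points miss $\mathcal B$.

In that case (a) shows, by induction on the observations, that the actual run agrees with the null run through time $t^*$. Once the rule passes $t^*$ it cannot return, so by (b) the remaining data do not depend on $\omega_k$ either. The same estimate is therefore made for two equally likely edges at distance $\Delta$. Its average loss for that pair is at least $(\Delta/2)^q$. ∎

For a scalar jump, take $f=z+\omega_1/(2\nu)$, $t^*=z+1/(2\nu)$ and $\mathcal B=[z,t^*]$. This gives the bound $c/\nu$ mentioned in Section 1.

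*Step 4: the case $\gamma\ge2$.* Let $w^{\gamma-2}\le\kappa\le1$. Take $z$ and $p$ independent and uniform on $[0,1]$ and $[-3,1]^d$, and set

$$
f(x)=z+p\cdot x+\kappa|x|^2+w^\gamma\sum_k\omega_k\psi_k(x).
$$

With $a=(\theta-p)/(2\kappa)$ and $z'=z-\kappa|a|^2$, we have

$$
f_\theta(x)=z'+\kappa|x-a|^2+w^\gamma\sum_k\omega_k\psi_k(x).
$$

Let $E_\theta=\{a\in[0,1]^d\}$, which has probability $(\kappa/2)^d$ for every $\theta\in[-1,1]^d$. Given $E_\theta$, the point $a$ is uniform on the cube, and given $a$, the value $z'$ is uniform on an interval of length 1.

Let $k$ index the cell containing $a$, and put

$$
t^*=z'+(d+1)\kappa w^2,\qquad
\mathcal B=\{(x,t):|x-a|^2\le(d+1)w^2,\ z'\le t\le t^*\}.
$$

Condition (a) holds because the bumps are nonnegative. Since $w^\gamma\le\kappa w^2$, we have $f_\theta\le t^*$ on cell $k$, so (b) holds with $\Delta=cw^{\gamma+d/q}$. The probability in (c) is at most $C\kappa w^{d+2}$.

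Thus, if $\nu\kappa w^{d+2}$ is sufficiently small, every tilted rule has risk at least

$$
c\,\kappa^{d/q}w^{\gamma+d/q}.\tag{5.1}
$$

For untilted rules we may condition the prior on $E_0$, which removes the factor $\kappa^{d/q}$.

First take $\kappa=1$ and $w\asymp\nu^{-1/(d+2)}$. This gives $R_{\rm tilt}(\nu)\ge c\nu^{-\beta_2}$. If $\gamma>2$, the second derivatives of the bumps tend to zero, so $f\in\Sigma_+$ and also $R_+(\nu)\ge c\nu^{-\beta_2}$.

Next take $\kappa=w^{\gamma-2}$ and $w\asymp\nu^{-1/(\gamma+d)}$. This gives $R_{\rm tilt}(\nu)\ge c\nu^{-\beta_3}$ and $R(\nu,\tau)\ge c\nu^{-\beta_1}$. Note that $\beta_1=\beta_2=\beta_3$ when $\gamma=2$.

*Step 5: the case $\gamma<2$.* Put $\rho=(w^\gamma/d)^{1/2}$, which exceeds $2w$ for small $w$. Now let the $x_k$ form a uniformly random translate of $\rho\mathbb Z^d$, independent of $z$ and $p$. Let $\Psi$ be smooth, with $0\le\Psi\le1$, equal to 1 on $[-1/2,1/2]^d$ and zero outside $[-1,1]^d$. Call $x_k+[-w,w]^d$ a *pit*, and set

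$$
f(x)=z+p\cdot x+|x|^2+w^\gamma\sum_k(\omega_k\psi-3\Psi)\{(x-x_k)/w\}.
$$

Define $a$ and $z'$ as in Step 4, with $\kappa=1$. Take $E_\theta=\{a\in[1/4,3/4]^d\}$, of probability $4^{-d}$. Let $x_k$ be the center nearest $a$, and put $t^*=z'-w^\gamma$.

On the support of $\psi_k$ we have $|x-a|^2\le d\rho^2=w^\gamma$, and hence $f_\theta\le t^*$. This proves (b), with the same $\Delta$ as before. Condition (a) holds for

$$
\mathcal B=\{(x,t):x\text{ is in a pit},\ |x-a|^2\le2w^\gamma,\ z'-3w^\gamma\le t\le t^*\}.
$$

Integrating over $z$, $a$ and the translate bounds the probability in (c) by

$$
Cw^\gamma\cdot w^{\gamma d/2}\cdot(w/\rho)^d\le Cw^{\gamma+d}.
$$

Taking $w=c\nu^{-1/(\gamma+d)}$ gives risk at least $c\nu^{-\beta_1}$, for tilted and untilted rules alike. All the lower bounds in Theorems 4.1–4.3 are now proved.

5.2. *A lemma on smooth functions.*

LEMMA 5.2. *There are a constant $C$ and a power of two, $M$, with the following properties. Let $u$ differ by a constant from a member of $\Sigma(\gamma,2L')$. Let $K\subset[0,1]^d$ be a cube of side $w$, divided into $M^d$ equal closed subcubes.*

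(i) *We have $\sup_K|u|\le C(w^{-d}\int_K|u|+w^\gamma)$.*

(ii) *If each subcube contains a point at which $|u|\le\delta$, then $\sup_K|u|\le C(\delta+w^\gamma)$.*

(iii) *If $\gamma>2$ and $K'$ is one of the subcubes, then $\sup_K(|u|+w|\nabla u|)\le C(\sup_{K'}|u|+w^\gamma)$.*

PROOF. A Taylor polynomial $P$ of degree $k_0$ satisfies $|u-P|\le Cw^\gamma$ on $K$, and also $w|\nabla(u-P)|\le Cw^\gamma$ if $\gamma>2$. After rescaling $K$, (i) and (iii) follow from equivalence of norms on polynomials of degree at most $k_0$. The same equivalence gives $w\sup_K|\nabla P|\le C\sup_K|P|$, with $C$ independent of $M$. Under the hypothesis of (ii), therefore,

$$
\sup_K|P|\le\delta+Cw^\gamma+(C/M)\sup_K|P|.
$$

Choose $M\ge2C$. ∎

In particular, consider the fixed design that reads a lattice of spacing $w\asymp n^{-1/(\gamma+d)}$ in space and $w^\gamma$ in time. It uses $O(n)$ readings. By (ii), any member of $\Sigma$ that agrees with them is uniformly within $Cn^{-\beta_{\rm fix}}$ of $f$. This proves the upper bound in Theorem 4.1 when $\tau\ge\nu^{-\beta_{\rm fix}}$.

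5.3. *Upper bound in Theorem 4.1.* For smaller $\tau$ we use the voting rule.

*Step 1: number of readings.* A polynomial within $A_0r_j^\gamma$ of $f$ on $Q$ never votes wrongly, and is never deleted. Each update removes at least one third of the list. Hence at most $m\le C\ell$ updates are ever scheduled for any cube.

When a cube abstains, more than one third of its list abstains. For a fixed list of level $j$, this happens at no more than $3(2A_0r_j^\gamma/\xi+1)$ points of any column. Allowing for updates, we find that

$$
\text{a cube of level }j\text{ abstains at no more than }C\ell r_j^\gamma/\xi\text{ points of each column.}\tag{5.2}
$$

For $j\ge1$, the probability $p_j$ is used only where the cube of level $j-1$ abstains. The sum of all conditional reading probabilities is thus at most

$$
Cn+\sum_{j=1}^J\xi^{-d}\cdot C\ell r_{j-1}^\gamma\xi^{-1}\cdot p_j\le Cn\ell^2 .
$$

The exponential of the running number of readings, less $e-1$ times the running sum of these probabilities, is a supermartingale. So the number of readings is at most $Cn\ell^2$, except with probability $e^{-n}$.

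*Step 2: the true edge satisfies (2.2).* *Charge* a wrong prediction to $Q$ if it was the verdict of $Q$ and no update of $Q$ was pending. Whether a point is charged is determined before its coin is tossed. The coins at successive points charged to a cube of level $j$ are therefore independent Bernoulli$(p_j)$ variables. Each success schedules an update, so there are at most $m$ successes.

Apply the binomial lower-tail bound and take a union over the at most $2n$ cubes. For any prescribed $B$ and a suitable $C$, with probability $1-O(n^{-B})$ no cube of level $j$ is charged more than $C\ell/p_j$ points. Let $e_j(x)$ be $\xi$ times the number of points in the column above $x$ charged at level $j$, extended in the same way as $\tilde f$. Then

$$
\int_Qe_j\le\xi^{d+1}C\ell/p_j=C\ell r_j^\gamma/n .
$$

Every other wrong prediction occurs either during a pending update or when all cubes abstain. In a given column, there are at most $(J+1)m(\tau/\xi+1)$ of the first kind, and by (5.2) at most $C\ell n^{-\gamma/d}/\xi$ of the second. Discretization contributes $O(\xi^{\min(\gamma,1)})$ to $|\tilde f-f|$, which is negligible for large $m_0$. Thus $h=f$ satisfies (2.2).

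*Step 3: passage to $L_q$.* On this event, $u=\hat f-f$ belongs to $\Sigma(\gamma,2L)$. Adding the two versions of (2.2), and enlarging the constant term, gives functions $e_j\ge0$ with

$$
|u|\le b+\sum_je_j,\qquad (J+1)\int_Qe_j\le r_j^\gamma/N .\tag{5.3}
$$

Here $N=cn/\ell^2$ and $b=\ell^{C_2}(\tau+n^{-\gamma/d})$, where $C_2$ is large enough that $b>N^{-\gamma/d}n/N$.

For dyadic $w\le1$ with $w^\gamma\ge b$, call a dyadic cube $K$ of side $w$ *high* if $\sup_K|u|>C_3w^\gamma$. Choose $C_3\ge2L$ so large that, by Lemma 5.2(i), a high cube has $\int_K|u|\ge2w^{\gamma+d}$. By (5.3), each high cube then has an index $j$ such that

$$
(J+1)\int_Ke_j\ge w^{\gamma+d}.\tag{5.4}
$$

We claim that $r_j\ge w$. Otherwise, summing (5.3) over the cubes of level $j$ in $K$ gives $w^\gamma\le r_j^{\gamma-d}/N$. Since $r_j<w$, this forces $r_j^d<1/N$. But $r_j^d\ge1/n$, so $w^\gamma\le N^{-\gamma/d}n/N<b$, a contradiction.

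Hence $K$ lies in one cube of level $j$, and $w^{\gamma+d}\le r_j^\gamma/N$. For given $w$ and $j$, at most $r_j^{\gamma-d}/(Nw^{\gamma+d})$ cubes satisfy (5.4). The sum of $w^{\gamma q+d}$ over the high cubes among them is therefore at most

$$
w^{\gamma(q-1)}\,\frac{r_j^{\gamma-d}}{N}\le r_j^{-d}\left(\frac{r_j^\gamma}{N}\right)^{q\beta_1}.
$$

The right side is a power of $r_j$, so it is largest at $r_j=1$ or at $r_j=n^{-1/d}$. It is thus at most $C\ell^C(n^{-q\beta_1}+n^{-q\gamma/d})$.

Finally, if $|u(x)|>2^\gamma C_3b$, then $C_3w^\gamma<|u(x)|\le C_3(2w)^\gamma$ for one of the values of $w$ considered, and $x$ lies in a high cube of that side. There are $O(\ell^2)$ pairs $(w,j)$. Consequently

$$
\|u\|_q^q\le C\ell^C\bigl(\tau^q+n^{-q\gamma/d}+n^{-q\beta_1}\bigr),
$$

which completes the proof of Theorem 4.1. ∎

5.4. *Pointwise error of the tracking rule.* Let $\gamma>2$ and $f\in\Sigma(\gamma,L')$. Put $w_*=n^{-1/(\gamma+d)}$, and let $w_0$ be the power of 2 in $[n^{-1/(d+2)},2n^{-1/(d+2)})$. Then $r\ll w_0\ll w_*$.

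Choose $C_0$ so that each first partial derivative of any such $f$ varies by at most $C_0w_0$ over supremum distance $3w_0$, and put $A=(d+1)C_0+1$. Call $x$ *safe* if, for some coordinate $i$,

$$
|\partial_if(x)|\ge Aw_0\qquad\text{and}\qquad 2w_0\le x_i\le1-2w_0 .
$$

LEMMA 5.3. *For large $n$, the tracking estimator satisfies, at every $x$,*

$$
|\hat f(x)-f(x)|\le C\min\{w_*,(n|\nabla f(x)|)^{-1/(d+1)}\}^\gamma .\tag{5.5}
$$

*At safe points the error is at most $Cn^{-\gamma/d}$. If $f\in\Sigma_+$, the error is everywhere at most $Cw_0^\gamma$.*

PROOF. Write $u=\hat f-f$. We begin with three consequences of the rule. By (T.1),

$$
f(v)\le D(v)\le f(v)+(nw^d)^{-1}\qquad\text{for nodes }v\in w\mathbb Z^d,\tag{5.6}
$$

where $w\in[r,1]$ is dyadic. The same inequalities hold with $\hat f$ in place of $f$.

Next, for neighbors $v$ and $v'$,

$$
D(v')\le\max\{D(v),\ f(v')+|f(v')-f(v)|+\eta\}.\tag{5.7}
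$$

Indeed, if $f(v')\le D(v)$, then $v'$ is found by time $D(v)$. Otherwise the doubling schedule in (T.2) overshoots $f(v')$ by at most $f(v')-D(v)+\eta$, and $D(v)\ge f(v)$.

Third, if neighbors are found at different times, the segment joining them contains a fix. So a closed dyadic cube contains a fix unless $D$ is constant on its nodes. At a fix, $|u|\le C\eta$, because both $f$ and $\hat f$ are Lipschitz and cross the same level within distance $\eta$.

*General points.* By (5.6) and Lemma 5.2(ii), applied to dyadic cubes of side comparable to $w_*$, we have $|u|\le Cw_*^\gamma$ everywhere.

Now let $K\ni x$ be a dyadic cube of side $w\in[M^2r,w_*]$. If each of its $M^d$ subcubes contains a fix, Lemma 5.2(ii) gives $|u(x)|\le Cw^\gamma$. Otherwise $D$ has a constant value $t$ on the nodes of some subcube $K'$. By (5.6), $|f-t|\le M^{2d}/(nw^d)$ on $K'\cap(w/M^2)\mathbb Z^d$. Apply Lemma 5.2(ii) on $K'$, and then Lemma 5.2(iii). Since $w^\gamma\le(nw^d)^{-1}$, we obtain

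$$
\sup_K(|f-t|+w|\nabla f|)\le C/(nw^d).\tag{5.8}
$$

This is impossible when $w$ is a sufficiently large constant multiple of $(n|\nabla f(x)|)^{-1/(d+1)}$. Such a $w$ exceeds $M^2r$ for large $n$, because $\nabla f$ is bounded. If it is at most $w_*$, we conclude that $|u(x)|\le Cw^\gamma$; if not, we use the bound $Cw_*^\gamma$. This proves (5.5).

For $f\in\Sigma_+$, a second difference along a side of $K$ shows that $\sup_K|f-t|\ge w^2/16$. Then (5.8) is impossible when $w$ is a sufficiently large constant multiple of $w_0$, and so $|u(x)|\le Cw_0^\gamma$.

*Safe points.* Let $x$ be safe in coordinate $i$, and put $S=\max_k|\partial_kf(x)|\ge Aw_0$. From any node $v$ within supremum distance $w_0$ of $x$, construct a path of neighboring nodes as follows. First move a distance $w_0$ in coordinate $i$, against the sign of $\partial_if(x)$. Then, for each coordinate $k$ in turn, round it to a multiple of $w_0$ by moving against the sign of $\partial_kf(x)$, or in either direction if that derivative is zero.

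The path stays in $[0,1]^d$ and within supremum distance $3w_0$ of $x$. Along its first leg $f$ decreases, by at least $(A-C_0)w_0^2$ in all. Along each later leg $f$ rises by at most $C_0w_0^2$. Hence $f\le f(v)$ on the whole path, and its endpoint $v_0\in w_0\mathbb Z^d$ satisfies $f(v_0)\le f(v)-w_0^2$. By (5.6) and the inequality $nw_0^{d+2}\ge1$, we have $D(v_0)\le f(v)$.

Values of $f$ at successive nodes differ by at most $2rS$, and $\eta\le r^2\le rS$. Applying (5.7) along the path, from $v_0$ back to $v$, gives

$$
D(v)\le f(v)+3rS .
$$

A dyadic cube of side $8r$ within supremum distance $w_0$ of $x$ contains nodes $v,v'$ with $f(v')-f(v)\ge4rS$. For these nodes $D(v')>D(v)$, so the cube contains a fix. Lemma 5.2(ii), applied to a dyadic cube of side $8Mr$ containing $x$, now yields $|u(x)|\le Cr^\gamma=Cn^{-\gamma/d}$. ∎

5.5. *Upper bound in Theorem 4.2.* Let $f\in\Sigma_+$. At a point that is not safe, each coordinate $i$ either lies within $2w_0$ of $\{0,1\}$ or has $|\partial_if|<Aw_0$. Fix which coordinates are of the first kind, and fix their values. In the remaining coordinates $f$ is uniformly convex, so the set where all its partial derivatives are smaller than $Aw_0$ has diameter at most $Cw_0$.

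By Fubini's theorem, the points that are not safe have measure at most $Cw_0^d$. Lemma 5.3 gives

$$
\|\hat f-f\|_q^q\le Cn^{-q\gamma/d}+Cw_0^{\gamma q+d}\le C(n^{-q\beta_{\rm seq}}+n^{-q\beta_2}).\qquad∎
$$

5.6. *Upper bound in Theorem 4.3.* For $\gamma\le2$, take $\theta=0$ and use Theorem 4.1. For $\gamma>2$, draw $\theta$ uniformly, apply the tracking rule to $f_\theta\in\Sigma(\gamma,L')$, and add $\theta\cdot x$ to the result.

For fixed $x$, the coordinates of $\nabla f_\theta(x)=\nabla f(x)-\theta$ are independent, with densities at most $1/2$. Hence

$$
P\{|\nabla f_\theta(x)|\le s\}\le s^d,\qquad
\int P(x\text{ is not safe for }f_\theta)\,dx\le\{(A+4)w_0\}^d .
$$

We split $E\|\hat f-f\|_q^q$ into three parts. Safe points contribute at most $Cn^{-q\beta_{\rm seq}}$. At other points with $|\nabla f_\theta|\ge w_0$, the error is at most $Cw_0^\gamma$ by (5.5), so they contribute at most $Cw_0^{\gamma q+d}\le Cn^{-q\beta_2}$.

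It remains to treat points with $|\nabla f_\theta|<w_0$. The two terms of the minimum in (5.5) are equal when the gradient has length $s_*=w_*^{\gamma-1}$, and $s_*\le w_0$ because $\gamma>2$. Divide the range of gradient lengths into $[0,s_*]$ and $O(\ell)$ intervals of the form $(s,2s]$. The contribution is at most

$$
C\ell\max_{s_*\le s\le w_0}s^d(ns)^{-\gamma q/(d+1)} .
$$

The maximum is attained at an endpoint. At $s=w_0$ the expression being maximized is at most $Cn^{-q\beta_2}$. At $s=s_*$ it equals $w_*^{\gamma q+d(\gamma-1)}=n^{-q\beta_3}$. This proves the upper bound with exponent $\min(\beta_{\rm seq},\beta_2,\beta_3)$.

Finally, for $\gamma>2$, direct calculation shows that $\beta_{\rm seq}\le\beta_2$ if and only if $\gamma q\le d^2/2$, and that $\beta_2\le\beta_3$ if and only if $\gamma q\le d(d+1)$. These give the three stated regimes. ∎
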